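\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\title{Choosing averaging kernels that can be simulated\\ from every starting state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to partition a finite state space so that the associated Gibbs averaging kernel can be simulated with the moves of a given reversible Markov chain $P$. Let $t_k$ be the first time $l$ at which all rows of $P^l$ lie within total variation distance $1/4$ of the convex hull of some $k$ distributions. We prove that there are a partition into at most $k$ blocks and a symmetric rule for rejecting moves of $P$ such that the resulting chain is within distance $1/4$ of the Gibbs kernel, from every starting state, after $O(k^3t_k)$ steps. The implied constant is universal, and the partition and the rule can be computed from the transition matrix in polynomially many arithmetic operations. Under a separation condition on exit times, the factor $k^3$ improves to $k$, which is optimal. Two natural variants of the result fail already for two blocks. Rejecting only the moves between blocks can be slower than $t_2$ by an unbounded factor for every cut, and every cut can lose an unbounded factor in the log-Sobolev constant.
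\end{abstract}

\section{Introduction}

Averaging a $\pi$-reversible kernel $P$ over a partition replaces it by $GP$, $PG$ or $GPG$, where the Gibbs kernel $G$ redraws the state from $\pi$ conditioned on the current block \cite{CW1,CLW}. Lim and Choi \cite{LC} ask how the blocks should be chosen. For two blocks they optimise the Kullback--Leibler (KL) and Frobenius distances to stationarity, counting a draw from $G$ as a single step. Such a draw is itself a sampling problem, and in \cite[Section 4.3]{LC} they approximate it by running a sampler inside the blocks. The cost of doing so depends heavily on the partition. If a block contains a bottleneck of $P$, then simulating $G$ may be as hard as sampling from $\pi$. This paper asks how to choose the blocks so that $G$ is cheap, and how cheap it can be made.

We simulate $G$ by proposing moves from $P$ and rejecting some of them. A \emph{thinning} of $P$ is a transition matrix $R$ with
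\[
R(x,y)=a(x,y)P(x,y)\quad (x\neq y),\qquad a(x,y)=a(y,x)\in[0,1].
\]
It is again $\pi$-reversible. It \emph{respects} a partition $\cO$ if it makes no move between different blocks. Writing $G_\cO$ for the Gibbs kernel of $\cO$, we are interested in the optimisation problem
\begin{equation}\label{eq:Tk}
T_k(P):=\min_{\cO,R}\ \min\Big\{l\geq0:\ \max_{x}\|R^l(x,\cdot)-G_\cO(x,\cdot)\|_{\TV}\leq\tfrac14\Big\},
\end{equation}
where $\cO$ has at most $k$ blocks and $R$ is a thinning of $P$ that respects $\cO$.

Since $G_\cO$ has at most $k$ distinct rows, the natural benchmark is the \emph{$k$th order mixing time}
\begin{equation}\label{eq:tk}
t_k(P):=\min\Big\{l\geq0:\ \exists\,\mu_1,\dots,\mu_k\ \text{with}\ \max_x\min_{\mu\in\mathrm{conv}(\mu_1,\dots,\mu_k)}\|P^l(x,\cdot)-\mu\|_{\TV}\leq\tfrac14\Big\},
\end{equation}
where the $\mu_i$ are probability distributions. They may overlap, they need not be close to stationary, and the mixture may depend on $x$. For a chain with $k$ metastable modes, $t_k$ measures the time to settle among the modes, and it can be arbitrarily smaller than the time to move between them.

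Our bounds hold with a smaller quantity in place of $t_k$. The \emph{depth} $\theta_P(A)$ of a set $A$ is the largest expected exit time from $A$, and
\[
\theta_j(P):=\max_{A_1,\dots,A_j\ \text{disjoint}}\ \min_{i}\theta_P(A_i).
\]

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for every reversible $P$ on $n$ states and every $1\leq k<n$,
\begin{equation}\label{eq:main}
T_k(P)\leq Ck^3\,\theta_{k+1}(P)\leq 4Ck^3\,t_k(P).
\end{equation}
If $\theta_{k+1}(P)<\infty$, a partition and a thinning achieving the first bound can be computed from $P$ and $\pi$ in a number of arithmetic operations polynomial in $n$ and $\log\theta_{k+1}(P)$. If $\theta_k(P)>4\theta_{k+1}(P)$, then $T_k(P)\leq Ck\,\theta_{k+1}(P)$.
\end{theorem}

Thus convergence to a family of overlapping mixtures can always be converted into mixing inside disjoint blocks that cover the whole space. No state is discarded, no warm start is needed, and the loss depends neither on $n$ nor on $\pi_{\min}:=\min_x\pi(x)$. The theorem also determines the optimum in \eqref{eq:Tk} up to a factor $O(k^3)$: it is the least value of $t_k(Q)$ over all thinnings $Q$ of $P$ (Corollary \ref{cor:char}).

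The usual way to confine a chain to its blocks is the \emph{restriction} $P_\cO$, which rejects every move between blocks and accepts all others. The usual tool for KL decay, used in \cite{LC}, is the log-Sobolev constant. Our second result shows that Theorem \ref{thm:main} has no analogue for either. Below, $\alpha(Q,\cO)$ denotes the log-Sobolev constant of $Q$ for the entropy within the blocks of $\cO$; see \eqref{eq:alpha}.

\begin{theorem}\label{thm:limits}
\begin{enumerate}[(a)]
\item For every $k\geq2$ there is a reversible $P$ with $\theta_k(P)>4\theta_{k+1}(P)$ and $T_k(P)\geq \frac k2\,t_k(P)$.
\item For every $\Gamma>0$ there is a reversible $P$ such that, for every partition $\cO$ into at most two blocks and every $l\leq\Gamma\, t_2(P)$,
\[
\max_x\|P_\cO^l(x,\cdot)-G_\cO(x,\cdot)\|_{\TV}>\tfrac14 .
\]
\item For every $\Gamma>0$ there are a reversible $P$ and a two-block partition $\cO^*$ with $\alpha(P,\cO^*)>0$ such that $\alpha(R,\cO)\leq\alpha(P,\cO^*)/\Gamma$ for every partition $\cO$ into at most two blocks and every thinning $R$ that respects $\cO$.
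\end{enumerate}
\end{theorem}

Three limitations should be kept in mind. Without the separation condition, we do not determine the optimal dependence on $k$ between $k$ and $k^3$. Our algorithm, like those of \cite{LC}, works with the full transition matrix. Finally, $R$ does not move between blocks, so sampling from $\pi$ also requires either the block masses or a kernel that crosses the blocks.

The paper is organised as follows. Section \ref{sec:prelim} fixes notation. Section \ref{sec:depth} relates depth to mixing, and shows in particular that a slowly mixing chain has two disjoint deep sets that are easy to find.

Section \ref{sec:flow} proves that a flow into $r$ sinks can be confined to $r$ disjoint regions at a loss of a factor $r$. Section \ref{sec:cores} uses this to build the thinning around a family of sets that we call cores. Section \ref{sec:alg} gives the procedure that selects the cores, proves Theorem \ref{thm:main}, and derives decay rates in total variation and KL divergence.

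Finally, Section \ref{sec:ex} presents the three examples that prove Theorem \ref{thm:limits}.

\subsection{Related works}

Further criteria for choosing averaging partitions appear in \cite{CW2,CW3}. They concern the improvement obtained when the Gibbs update is available. Decomposition theorems \cite{MR,JSTV,PiS} start from blocks that mix rapidly and bound the mixing of the whole chain, whereas Theorem \ref{thm:main} constructs such blocks. Restricted chains on spectral clusters are used for parallel sampling in \cite{BSP}, and mixing from suitable initial distributions under a higher-order spectral gap is studied in \cite{KLV}.

The closest earlier result is due to Oveis Gharan and Trevisan \cite{OT}, improving on Tanaka \cite{Tanaka}. They partition a weighted graph into at most $k$ sets of inner conductance $\Omega(\gamma_{k+1}/k^2)$, where $\gamma_{k+1}$ is the $(k+1)$st smallest eigenvalue of $I-P$. See \cite{SZZ} for recent work on such decompositions, and \cite{LOT,Li} for higher-order Cheeger inequalities. Through Cheeger's inequality, \cite{OT} gives blocks with mixing time $O(k^4\gamma_{k+1}^{-2}\log(1/\pi_{\min}))$. By Proposition \ref{prop:depth}, the bound \eqref{eq:main} is always $O(k^3\gamma_{k+1}^{-1}\log(1/\pi_{\min}))$, though it is achieved by a thinning rather than a restriction. The main difference is that \eqref{eq:main} avoids the factor $\log(1/\pi_{\min})$ incurred in passing from conductance or spectral gap to worst-case mixing. For a spin system this factor is typically proportional to the dimension. We take from \cite{OT} the plan of first finding cores and then attaching the remaining states by a minimum cut argument.

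The equivalence of mixing times with stopping and hitting parameters is due to Aldous \cite{Aldous}, Lov\'asz and Winkler \cite{LW}, Peres and Sousi \cite{PS} and Oliveira \cite{Oliveira}, and we apply it inside each block. Our flow lemma adapts the weighted cut argument of Lov\'asz \cite{Lovasz} and is related in purpose to confluent flows \cite{CKLRSV}. Ding and Peres \cite{DP} showed that mixing times are sensitive to bounded changes of edge weights. Theorem \ref{thm:limits}(b) exploits the same mechanism, with the added requirement that the example must defeat every cut.

\section{Preliminaries and definitions}\label{sec:prelim}

Let $\X$ be a set of $n$ states, let $\pi$ be a strictly positive distribution on $\X$, and write $\llbracket r\rrbracket:=\{1,\dots,r\}$. Throughout, $P$ is $\pi$-reversible but need not be irreducible, and $c(x,y):=\pi(x)P(x,y)$ are its conductances. A thinning of $P$ is the same as a choice of symmetric conductances $0\leq c'(x,y)\leq c(x,y)$ for $x\neq y$. For a transition matrix $Q$ we write
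\[
L_Qf(x):=(I-Q)f(x)=\sum_yQ(x,y)\big(f(x)-f(y)\big),
\]
and we abbreviate $L:=L_P$. We set $f_+:=\max(f,0)$ and $\min\emptyset:=\infty$.

\subsection{Gibbs kernel, KL divergence and entropy}

For a partition $\cO=(\cO_i)_{i=1}^r$, let $\pi_i:=\pi(\cdot\mid\cO_i)$ and $\overline\pi:=(\pi(\cO_i))_{i=1}^r$. The Gibbs kernel is given by $G_\cO(x,\cdot)=\pi_i$ for $x\in\cO_i$. We write $H$ for the Shannon entropy, $D_{\KL}(\mu\|\nu):=\sum_x\mu(x)\log(\mu(x)/\nu(x))$, and
\[
D^\pi_{\KL}(Q\|Q'):=\sum_x\pi(x)D_{\KL}\big(Q(x,\cdot)\|Q'(x,\cdot)\big).
\]
With $\Ent_\mu(g):=\mu(g\log g)-\mu(g)\log\mu(g)$, we define
\begin{equation}\label{eq:alpha}
\alpha(Q,\cO):=\inf_f\frac{\langle L_Qf,f\rangle_\pi}{\sum_i\pi(\cO_i)\Ent_{\pi_i}(f^2)},
\end{equation}
where the infimum is over all $f$ for which the denominator is positive. If $Q$ respects $\cO$, this is the smallest log-Sobolev constant of $Q$ on a block.

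\subsection{Exit times and depth}

For a chain $(X_l)_{l\geq0}$ with transition matrix $Q$, let $\tau_A:=\min\{l\geq0:X_l\notin A\}$. The depth of $A$ is $\theta_Q(A):=\max_x\E_x\tau_A\in[0,\infty]$. It is monotone in $A$, it is at least $1$ when $A\neq\emptyset$, and $\theta_Q(\X)=\infty$. When the depth is finite, the function $\phi_A(x):=\E_x\tau_A$ vanishes off $A$ and satisfies $L_Q\phi_A=1$ on $A$. We use the following standard drift estimates.

\begin{lemma}\label{lem:drift}
Let $Q$ be a transition matrix, $A\subseteq\X$ and $0<h<\infty$.
\begin{enumerate}[(a)]
\item If $f\leq0$ off $A$ and $L_Qf\leq1/h$ on $A$, then $\theta_Q(A)\geq h\max f$.
\item If $f\geq0$ on $\X$ and $L_Qf\geq1/h$ on $A$, then $\theta_Q(A)\leq h\max f$.
\item If $\theta_Q(A)\geq h$, there is $w:\X\to[0,1]$ with $w=0$ off $A$, $\max w=1$ and $L_Qw\leq1/h$ on $\X$. We call $w$ an \emph{$h$-witness} for $A$ under $Q$.
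\end{enumerate}
\end{lemma}

\begin{proof}
For (a) we may assume that the depth is finite. Both (a) and (b) then follow by letting $l\to\infty$ in
\[
f(x)=\E_xf(X_{l\wedge\tau_A})+\E_x\sum_{s<l\wedge\tau_A}L_Qf(X_s).
\]
For (c), take $w=\phi_A/\theta_Q(A)$ if the depth is finite. Otherwise $A$ contains a closed communicating class, and we take its indicator.
\end{proof}

\subsection{Mixing and hitting times}

Let $Q$ be irreducible and $\mu$-reversible, and let $\sigma_x:=\min\{l\geq0:X_l=x\}$. Define
\[
\kappa(Q):=\max_{x,z}\big(\E_z\sigma_x-\E_\mu\sigma_x\big).
\]
By \cite{LW}, $\kappa(Q)$ is the mean length of an optimal stopping rule that produces $\mu$ from the worst starting state. The next result is due to Aldous \cite{Aldous} in continuous time; see \cite{PS} for lazy chains.

\begin{theorem}[\cite{Aldous,LW,PS}]\label{thm:aldous}
There is a universal constant $C_0$ such that, for every finite irreducible $\mu$-reversible $Q$ and every integer $l\geq C_0(1+\kappa(Q))$,
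\[
\max_x\big\|\big(\tfrac12(I+Q)\big)^l(x,\cdot)-\mu\big\|_{\TV}\leq\tfrac14 .
\]
\end{theorem}

\section{Relationship between depth and mixing}\label{sec:depth}

We first prove the second inequality in \eqref{eq:main}, together with the spectral comparison quoted in the introduction.

\begin{proposition}\label{prop:depth}
For $1\leq k<n$,
\[
\theta_{k+1}(P)\leq4\,t_k(P)\qquad\text{and}\qquad\theta_{k+1}(P)\leq\frac{4+\log(1/\pi_{\min})}{\gamma_{k+1}}.
\]
\end{proposition}

\begin{proof}
Let $l=t_k(P)<\infty$, with $\mu_1,\dots,\mu_k$ as in \eqref{eq:tk}. Suppose that $A_1,\dots,A_{k+1}$ are disjoint and have depth at least $h>4l$. Take $h$-witnesses $w_i$ and states $x_i$ with $w_i(x_i)=1$. Then
\[
P^l(x_i,A_i)\geq P^lw_i(x_i)\geq1-l/h>3/4 .
\]
Hence some mixture of the $\mu_j$, and therefore some $\mu_j$, gives $A_i$ mass greater than $1/2$. No $\mu_j$ can do so for two disjoint sets, which is a contradiction.

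For the second bound, let $A_1,\dots,A_{k+1}$ be disjoint and non-empty, and let $1-\beta_i$ be the Perron eigenvalue of the submatrix of $P$ indexed by $A_i$. The corresponding eigenfunctions have disjoint supports, so the Rayleigh quotient of $L$ on their span is at most $2\max_i\beta_i$. Thus $1\geq\beta_i\geq\gamma_{k+1}/2$ for some $i$. By reversibility,
\[
\mathbb P_x(\tau_{A_i}>l)\leq\min\big(1,\pi_{\min}^{-1/2}e^{-\beta_il}\big).
\]
Summing over $l\geq0$ gives $\theta_P(A_i)\leq\big(2+\frac12\log(1/\pi_{\min})\big)/\beta_i$.
\end{proof}

In the other direction, a slow chain can be cut into two deep sets by thresholding a hitting time. This is a constructive variant of the results of \cite{Oliveira,PS}.

\begin{proposition}\label{prop:two}
Let $Q$ be irreducible and $\mu$-reversible, with $\kappa:=\kappa(Q)>0$. Let $(x,z)$ attain the maximum defining $\kappa$, and put $g(y):=\E_z\sigma_x-\E_y\sigma_x$. Then $A:=\{g<\kappa/2\}$ and $A':=\{g\geq\kappa/2\}$ both have depth at least $\kappa/2$ under $Q$.
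\end{proposition}

\begin{proof}
We have $g(z)=0$, $\mu(g)=\kappa$ and $L_Qg=\1_{\{x\}}/\mu(x)-1$. Lemma \ref{lem:drift}(a) applied to $\kappa/2-g$ gives $\theta_Q(A)\geq\kappa/2$.

Since $z\notin A'$ and $Q$ is irreducible, $\phi_{A'}$ is finite. The function $f:=(g-\kappa/2)_+$ vanishes off $A'$, and on $A'$ it satisfies $L_Qf\leq L_Qg\leq\1_{\{x\}}/\mu(x)$. By reversibility,
\[
\kappa/2\leq\mu(f)=\langle f,L_Q\phi_{A'}\rangle_\mu=\langle L_Qf,\phi_{A'}\rangle_\mu\leq\phi_{A'}(x).\qedhere
\]
\end{proof}

\section{Dividing a flow among $r$ sinks}\label{sec:flow}

For $F:\X\times\X\to[0,\infty)$, write $F(A,B):=\sum_{x\in A,\,y\in B}F(x,y)$ and
\[
\dv F(x):=\sum_y\big(F(x,y)-F(y,x)\big),\qquad\dv F(A):=\sum_{x\in A}\dv F(x).
\]

\begin{proposition}\label{prop:flow}
Let $\X=D\sqcup U_1\sqcup\dots\sqcup U_r$, with $r\geq1$ and each $U_i$ non-empty. Suppose that $F(x,\cdot)=0$ for $x\notin D$ and that $\dv F\geq0$ on $D$. Then there are a partition $(\cO_i)_{i=1}^r$ with $\cO_i\supseteq U_i$ and a flow $0\leq F'\leq F$, vanishing between different blocks, such that
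\[
\dv F'=\tfrac1r\dv F\quad\text{on }D.
\]
They can be found with $O(r)$ maximum flow computations.
\end{proposition}

\begin{proof}
The case $r=1$ is trivial, and we proceed by induction. Put $p=1/r$ and $q=1-p$. Among the sets $S$ with $U_1\subseteq S\subseteq U_1\cup D$, choose one that minimises
\[
pF(S,S')+qF(S',S),\qquad S':=\X\setminus S .
\]
This is a minimum cut problem. Moving a set $A\subseteq S\cap D$ to $S'$ cannot decrease the objective, so
\[
pF(A,S')-pF(S\setminus A,A)\leq qF(A,S\setminus A)-qF(S',A).
\]
Consequently,
\begin{align*}
p\dv F(A)&=pF(A,S\setminus A)+pF(A,S')-pF(S\setminus A,A)-pF(S',A)\\
&\leq F(A,S\setminus A)-F(S',A)\leq F(A,S\setminus A).
\end{align*}
These are the cut conditions for sending the supplies $p\dv F(x)$, $x\in S\cap D$, to $U_1$ inside $S$ under the capacities $F$. By the max-flow min-cut theorem, there is $0\leq F_1\leq F$ supported on $S\times S$ with $\dv F_1=p\dv F$ on $S\cap D$.

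Exchanging $(S,p)$ with $(S',q)$ gives $0\leq F_2\leq F$ supported on $S'\times S'$ with $\dv F_2=q\dv F$ on $S'\cap D$. Set $\cO_1=S$, and apply the induction hypothesis to $F_2$ on $S'$ with the sinks $U_2,\dots,U_r$. Since $q/(r-1)=1/r$, adding $F_1$ to the resulting flow gives $F'$.
\end{proof}

\section{Cores and the construction of the thinning}\label{sec:cores}

\subsection{Finding a core inside a deep set}

A core is a set with a centre that the chain is slow to leave, together with a function certifying a drift towards that centre. The drift is required to extend a little beyond the core.

\begin{definition}\label{def:core}
A \emph{core of scale $h$} is a set $U$ together with functions $w:\X\to[0,1]$ and $v:\X\to[0,16]$ such that, with $K:=\{w>3/4\}$,
\begin{enumerate}[(i)]
\item $\max w=1$ and $Lw\leq1/h$ on $\X$;
\item $U=\{v>1\}\supseteq\{w>3/8\}$;
\item $Lv\leq-4/h$ on $\{v>0\}\setminus K$.
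\end{enumerate}
We call $K$ the \emph{centre} of the core.
\end{definition}

Applying Lemma \ref{lem:drift}(a) to $w-3/4$ shows that (i) alone implies
\begin{equation}\label{eq:centre}
\theta_P(K)\geq h/4 .
\end{equation}

\begin{proposition}\label{prop:core}
If $\theta_P(W)\geq h$, then $W$ contains either a core of scale $h$ or two disjoint sets of depth at least $h/4$.
\end{proposition}

\begin{proof}
Let $w$ be an $h$-witness for $W$ and let $K=\{w>3/4\}$. If $\theta_P(W\setminus K)\geq h/4$, then $K$ and $W\setminus K$ are the required sets, by \eqref{eq:centre}.

Otherwise $\phi:=\phi_{W\setminus K}$ is less than $h/4$ everywhere. Put
\[
v:=\big(16w-20\phi/h\big)_+,\qquad U:=\{v>1\}\subseteq W .
\]
If $w(x)>3/8$, then $v(x)>6-5=1$, which gives (ii). If $v(x)>0$ and $x\notin K$, then $x\in W\setminus K$, and so
\[
Lv(x)\leq16Lw(x)-20L\phi(x)/h\leq-4/h.\qedhere
\]
\end{proof}

\subsection{Attaching the remaining states}

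In the rest of this section, $U_1,\dots,U_r$ are disjoint cores with functions $w_i,v_i$, centres $K_i$ and scales $h_i$. We put $D:=\X\setminus\bigcup_iU_i$ and assume that, for some finite $T$,
\begin{equation}\label{eq:standing}
\max_ih_i\leq T\qquad\text{and}\qquad\theta_P(D)\leq T .
\end{equation}
The supports of the $v_i$ are allowed to overlap.

\begin{proposition}\label{prop:attach}
Under \eqref{eq:standing}, there are a partition $\cO=(\cO_i)_{i=1}^r$ with $\cO_i\supseteq U_i$ and a thinning $R$ respecting $\cO$ such that, for each $i\in\llbracket r\rrbracket$,
\[
R(x,y)=P(x,y)\ \text{ for distinct }x,y\in U_i,\qquad\theta_R(\cO_i\setminus K_i)\leq544\,rT .
\]
\end{proposition}

\begin{proof}
Let $v:=\max_iv_i$. Then $v\leq1$ on $D$, and $v=v_i>1$ on $U_i$. If $x\in D$ and $v(x)=v_i(x)>0$, then $x\notin K_i$ and $Lv(x)\leq Lv_i(x)$. Hence
\begin{equation}\label{eq:Lv}
Lv\leq-4/T\quad\text{on }D\cap\{v>0\}.
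\end{equation}

\emph{Step 1: weakening the edges that enter the cores.} On pairs with at least one state in $D$, define symmetric conductances by
\[
\tilde c(x,y):=\begin{cases}c(x,y),&x,y\in D,\\[2pt] c(x,y)\,\dfrac{v(y)-v(x)}{16},&x\in D,\ y\notin D.\end{cases}
\]
Then $0\leq\tilde c\leq c$. For $x\in D$, write $\tilde Lf(x):=\pi(x)^{-1}\sum_y\tilde c(x,y)(f(x)-f(y))$. We show that $D$ is still left quickly with these conductances. Define
\[
u_1:=2T(17-v)\1_D,\qquad u_2:=(33T+\phi_D)\1_D,\qquad u:=\min(u_1,u_2),
\]
where $\phi_D\leq T$ is the mean exit time under $P$.

Let $x\in D$. Since $17-v(x)\geq16$, every $y$ satisfies
\[
\tilde c(x,y)\big(u_1(x)-u_1(y)\big)\geq2T\,c(x,y)\big(v(y)-v(x)\big).
\]
By \eqref{eq:Lv}, it follows that $\tilde Lu_1(x)\geq8$ whenever $v(x)>0$. If $v(x)\leq1/2$, then $\tilde c(x,y)\geq c(x,y)/32$ for $y\notin D$, and so $\tilde c(x,y)u_2(x)\geq c(x,y)\phi_D(x)$. In this case $\tilde Lu_2(x)\geq L\phi_D(x)=1$.

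Now $u(x)=u_2(x)$ when $v(x)=0$, and $u(x)=u_1(x)$ when $v(x)>1/2$. At every $x\in D$, therefore, the minimum is attained by some $u_j$ with $\tilde Lu_j(x)\geq1$. As $u\leq u_j$ everywhere, we obtain
\begin{equation}\label{eq:u}
\tilde Lu\geq1\ \text{ on }D,\qquad u=0\ \text{ off }D,\qquad0\leq u\leq34T .
\end{equation}

\emph{Step 2: dividing $D$.} Let $F(x,y):=\tilde c(x,y)(u(x)-u(y))_+$ for $x\in D$, and $F(x,\cdot):=0$ for $x\notin D$. By \eqref{eq:u}, $\dv F=\pi\tilde Lu\geq\pi$ on $D$. Take $\cO$ and $F'$ from Proposition \ref{prop:flow}, and define symmetric conductances $c'$ as follows.
\begin{itemize}
\item If $u(x)>u(y)$, then $c'(x,y)=c'(y,x):=F'(x,y)/(u(x)-u(y))$.
\item If $x$ and $y$ lie in the same core, then $c'(x,y):=c(x,y)$.
\item All remaining pairs have $c'(x,y):=0$.
\end{itemize}
We have $c'\leq\tilde c$ on pairs meeting $D$, and $c'=0$ between different blocks. So $c'$ defines a thinning $R$ that respects $\cO$, and
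\begin{equation}\label{eq:LRu}
L_Ru=\frac{\dv F'}{\pi}\geq\frac1r\quad\text{on }D .
\end{equation}

\emph{Step 3: drift towards the centres.} Define $V:\X\to[0,544T]$ by
\[
V:=510T+u\ \text{ on }D,\qquad V:=34T(16-v)\ \text{ off }D .
\]
Since $V\leq510T+u$ everywhere, with equality on $D$, \eqref{eq:LRu} gives $L_RV\geq1/r$ on $D$.

Let $y\in U_i\setminus K_i$. We claim that every $x\neq y$ satisfies
\begin{equation}\label{eq:edge}
c'(x,y)\big(V(x)-V(y)\big)\leq34T\,c(x,y)\big(v_i(y)-v_i(x)\big).
\end{equation}
For $x\in U_i$ this is an equality. For $x$ in another core, the left side is zero and the right side is non-negative. For $x\in D$, the left side is at most
\[
544T\,\tilde c(x,y)=34T\,c(x,y)\big(v_i(y)-v(x)\big),
\]
and $v(x)\geq v_i(x)$. This proves \eqref{eq:edge}. Summing it over $x$ gives $L_RV(y)\geq-34T\,Lv_i(y)\geq136$.

Thus $L_RV\geq1/r$ outside the centres, and Lemma \ref{lem:drift}(b) completes the proof.
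\end{proof}

\subsection{A slow block splits its core}

Let $\cO$ and $R$ be as in Proposition \ref{prop:attach}, let $R_i$ be the kernel $R$ on $\cO_i$, and put $M:=16\cdot544\,rT$.

\begin{lemma}\label{lem:transfer}
If $A\subseteq\cO_i$ and $\theta_R(A)\geq M$, then $\theta_P(A\cap U_i)\geq h_i/4$.
\end{lemma}

\begin{proof}
Let $\psi$ be an $M$-witness for $A$ under $R$. Apply Lemma \ref{lem:drift}(a) under $R$ to the function $\psi-\max_{K_i}\psi$ and the set $\cO_i\setminus K_i$. Together with Proposition \ref{prop:attach}, this gives $M(1-\max_{K_i}\psi)\leq M/16$. Hence
\[
f:=\big(w_i+\psi-\tfrac{11}8\big)_+\quad\text{satisfies}\quad\max f\geq\tfrac34+\tfrac{15}{16}-\tfrac{11}8=\tfrac5{16}.
\]
If $f(x)>0$, then $w_i(x)>3/8$ and $\psi(x)>3/8$, so $x\in A\cap U_i$. For such $x$ and every $y\neq x$, we claim that
\[
P(x,y)\big(f(x)-f(y)\big)\leq P(x,y)\big(w_i(x)-w_i(y)\big)+R(x,y)\big(\psi(x)-\psi(y)\big).
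\]
If $y\in U_i$, this holds because $R(x,y)=P(x,y)$ and $f(y)\geq w_i(y)+\psi(y)-11/8$. If $y\notin U_i$, then $w_i(y)\leq3/8$, so
\[
f(x)-f(y)\leq w_i(x)-w_i(y)+\psi(x)-1 .
\]
The claim then follows from
\[
P(x,y)(\psi(x)-1)\leq R(x,y)(\psi(x)-1)\leq R(x,y)(\psi(x)-\psi(y)).
\]
Summing over $y$ gives $Lf\leq1/h_i+1/M\leq17/(16h_i)$ on $\{f>0\}$. By Lemma \ref{lem:drift}(a), the set $\{f>0\}$ has depth at least $5h_i/17>h_i/4$ under $P$.
\end{proof}

We call the block $\cO_i$ \emph{fast} if $R_i$ is irreducible and $\kappa(R_i)<2M$.

\begin{corollary}\label{cor:split}
If $\cO_i$ is not fast, then $U_i$ contains two disjoint sets of depth at least $h_i/4$ under $P$. If every block is fast, then the thinning $\frac12(I+R)$ is within total variation distance $1/4$ of $G_\cO$, from every state, after $\lceil C_0(1+2M)\rceil$ steps.
\end{corollary}

\begin{proof}
A block that is not fast contains two disjoint sets of depth at least $M$ under $R$. Indeed, if $R_i$ is reducible, then by reversibility it has two closed classes. If it is irreducible, we use Proposition \ref{prop:two}. Lemma \ref{lem:transfer} now gives the first assertion. The second is Theorem \ref{thm:aldous} applied to each $R_i$.
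\end{proof}

\section{An algorithm for choosing the partition}\label{sec:alg}

It remains to select at most $k$ cores that satisfy \eqref{eq:standing} and whose blocks are all fast. Each split loses a factor $4$ in scale, so we cannot afford $k$ successive splits. We therefore abandon a set after about $\log_2k$ splits, and show that some other descendant of the same root must survive.

\subsection{The procedure}

Fix $t\geq1$ and set
\[
J:=\lceil\log_2(k+1)\rceil,\qquad T:=4^Jt .
\]
Then $k+1\leq2^J\leq2k$ and $T\leq4k^2t$.

The procedure grows a forest of binary trees. A node of generation $j$ is a set of depth at least $4^{-j}T$, and its two children, if it has any, are disjoint subsets of it. To \emph{process} a node of generation $j<J$, we apply Proposition \ref{prop:core} with $h=4^{-j}T$. If this yields two sets, they become the children of the node and are processed in turn. If it yields a core, the core is attached to the node and declared \emph{active}. Processing a node of generation $J$ does nothing.

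Starting from the empty forest, repeat the following, where $D$ is the set of states outside all active cores.
\begin{enumerate}
\item If $\theta_P(D)\geq T$, start a new tree with root $D$, of generation $0$, and process the root.
\item Otherwise, construct $\cO$ and $R$ from the active cores by Proposition \ref{prop:attach}. If every block is fast, return $\cO$ and $\frac12(I+R)$. If some block is not fast, deactivate its core, make the two sets of Corollary \ref{cor:split} the children of its node, and process them.
\end{enumerate}
The procedure \emph{aborts} if, at the end of an iteration, more than $k$ cores are active or some tree has no active core.

\begin{proposition}\label{prop:alg}
The procedure stops after $O(k^2)$ iterations, each using a number of arithmetic operations polynomial in $n$. If it aborts, then $t\leq\theta_{k+1}(P)$. Otherwise it returns a partition $\cO$ into at most $k$ blocks and a thinning, respecting $\cO$, that is within distance $1/4$ of $G_\cO$ from every state after $O(k^3t)$ steps.
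\end{proposition}

\begin{proof}
New cores lie in disjoint subsets of $D$ or of a core that has just been deactivated. Hence the active cores are always disjoint. Since $\theta_P(\X)=\infty$, step 2 is reached only when some core is active, and \eqref{eq:standing} then holds.

An active core has scale at least $4^{-(J-1)}T=4t$, and hence depth at least $t$ by \eqref{eq:centre}. So $t\leq\theta_{k+1}(P)$ if more than $k$ cores are active. At the end of an iteration, every leaf either carries an active core or has generation $J$. A tree without an active core is therefore the complete binary tree of height $J$. Its $2^J\geq k+1$ leaves are disjoint and have depth at least $t$, so again $t\leq\theta_{k+1}(P)$.

Until the procedure aborts there are at most $k$ trees, each with fewer than $2k$ internal nodes. Every iteration that does not return creates a tree or an internal node, which bounds the number of iterations. Each iteration needs only communicating classes, solutions of linear systems for mean exit and hitting times, and maximum flows.

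If the procedure returns, then $r\leq k$ and $M\leq16\cdot544\cdot4k^3t$. Corollary \ref{cor:split} gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\theta:=\theta_{k+1}(P)\geq1$. We may assume that $\theta$ is finite. Run the procedure with $t=1,2,4,\dots$ until it returns. By Proposition \ref{prop:alg}, this happens at some $t\leq2\theta$. This proves the first inequality in \eqref{eq:main} and the bound on the number of operations. The second inequality is Proposition \ref{prop:depth}.

Suppose now that $\theta_k(P)>4\theta$. Put $T:=\min(\theta_k(P),5\theta)$, so that $T/4>\theta$, and take disjoint sets $W_1,\dots,W_k$ of depth at least $T$. No $W_i$ contains two disjoint sets of depth at least $T/4$, since there would then be $k+1$ disjoint sets of depth greater than $\theta$. By Proposition \ref{prop:core}, each $W_i$ contains a core $U_i$ of scale $T$. These $k$ cores have depth greater than $\theta$ by \eqref{eq:centre}, so their complement $D$ has depth at most $\theta$. Thus \eqref{eq:standing} holds. By Corollary \ref{cor:split} every block is fast, and $T_k(P)=O(kT)=O(k\theta)$.
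\end{proof}

\subsection{Optimal cost and decay rates of the averaged kernels}

Theorem \ref{thm:main} does not assume irreducibility, so it can be applied to any thinning of $P$. This characterises the optimum in \eqref{eq:Tk}.

\begin{corollary}\label{cor:char}
Let $P$ be reversible and $1\leq k<n$. With $Q$ ranging over the thinnings of $P$,
\[
\min_Qt_k(Q)\leq T_k(P)\leq4Ck^3\min_Qt_k(Q).
\]
\end{corollary}

\begin{proof}
If $(\cO,R)$ attains $T_k(P)$, then the rows of $G_\cO$ show that $t_k(R)\leq T_k(P)$. Conversely, a thinning of $Q$ is a thinning of $P$, so $T_k(P)\leq T_k(Q)\leq4Ck^3t_k(Q)$.
\end{proof}

Because the approximation holds from every state, it improves geometrically and can be substituted for each occurrence of $G$ in an averaged sampler.

\begin{corollary}\label{cor:decay}
Let $P$ be reversible, $1\leq k<n$ and $T_k(P)<\infty$. Let $(\cO,R)$ attain $T_k(P)$, and write $G:=G_\cO$ and $\varepsilon_l:=2^{-\lfloor l/T_k(P)\rfloor}$. For every distribution $\mu$ and every $l\geq0$,
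\[
\|\mu R^l-\mu G\|_{\TV}\leq\varepsilon_l,\qquad D_{\KL}(\mu R^l\|\mu G)\leq\varepsilon_l\,D_{\KL}(\mu\|\mu G).
\]
In particular, $D^\pi_{\KL}(R^l\|G)\leq\varepsilon_l\,(H(\pi)-H(\overline\pi))$. Moreover, for every transition matrix $Q$ and every $j\geq1$,
\[
\max_x\big\|(R^lQR^l)^j(x,\cdot)-(GQG)^j(x,\cdot)\big\|_{\TV}\leq2j\,\varepsilon_l .
\]
\end{corollary}

\begin{proof}
Any two rows of $R^{T_k(P)}$ indexed by the same block are at distance at most $1/2$. On each block this kernel therefore contracts total variation by a factor $1/2$. It also contracts KL divergence by a factor $1/2$, because the KL contraction coefficient of a stochastic matrix is at most its total variation contraction coefficient \cite{CIRRSZ}.

The measures $\mu R^l$ and $\mu G$ have the same block masses as $\mu$. Averaging over the blocks gives the first two bounds. Taking $\mu=\delta_x$ and averaging over $x\sim\pi$ gives the third. For the last, replace the $2j$ factors $R^l$ by $G$ one at a time.
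\end{proof}

If $\mu$ gives each block its correct mass, then $\mu G=\pi$. In that case $R$ samples from $\pi$ to accuracy $\varepsilon\leq1/2$ in $O(k^3t_k(P)\log(1/\varepsilon))$ steps, however $\mu$ is distributed inside the blocks.

\section{Examples showing the limits of the result}\label{sec:ex}

\subsection{Example: a loss of order $k$ on the star}

\begin{proof}[Proof of Theorem \ref{thm:limits}(a)]
Let $\X=\{0,1,\dots,k\}$ and $\varepsilon=1/(8k)$. For $i\in\llbracket k\rrbracket$ set
\[
P(0,i)=1/k,\qquad P(i,0)=\varepsilon,\qquad P(i,i)=1-\varepsilon .
\]
This chain is reversible with $\pi(0)=\pi(i)/8$. We have $\theta_{k+1}(P)=1$ and $\theta_k(P)\geq8k$. Taking $\mu_i=\delta_i$ shows that $t_k(P)=1$.

Suppose that $(\cO,R,l)$ is feasible in \eqref{eq:Tk}. If a leaf $i$ shares its block with another leaf, then $G_\cO(i,i)\leq1/2$ and $R^l(i,i)\geq1-l\varepsilon$, so $l\geq2k$. Otherwise each block contains exactly one leaf. Then $G_\cO(0,0)=1/9$ and $R^l(0,0)\geq1-l/k$, so $l\geq k/2$.
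\end{proof}

For $k=2$, this example also separates our objective from that of \cite{LC}. The Frobenius distance of $G_SPG_S$ to stationarity is minimised by the cut $S=\{0\}$. The other block $\{1,2\}$ has no internal moves, so no thinning that respects this cut can simulate its Gibbs kernel.

\subsection{Example: every restriction can be slow}

Rejecting moves between blocks changes the relative probabilities of the moves that remain. We build a chain in which, whatever the cut, these changes accumulate into a drift away from the two modes.

\begin{proof}[Proof of Theorem \ref{thm:limits}(b)]
Fix $m\geq1$. We construct finite sets $V_0\subset V_1\subset\cdots$ of states carrying labels in $\{0,\dots,2m+1\}$. The set $V_0=\{a,b\}$ consists of two absorbing states of label $0$. To obtain $V_{s+1}$, add the following new states for every admissible $j$ and every choice of distinct targets in $V_s$ with the stated labels.
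\begin{enumerate}[(1)]
\item A \emph{slow} state of label $j+1$ that moves to a target of label $j$.
\item A state of label $j+1$ that moves with probability $1/2$ each to a target of label $j$ and a target of label $j+2$.
\item A pair $x,x'$ of labels $j+1,j+2$ that move to each other with probability $1/2$. In addition, $x$ moves with probability $1/4$ to each of two targets of label $j$, and $x'$ moves with probability $1/4$ to each of two targets of label $j+3$.
\end{enumerate}
Absorption is almost sure, and the label plus the number of moves made from slow states is a martingale. So the expected number of slow moves from a state of label $j$ equals $j$.

\emph{Step 1: every cut creates many slow moves.} Colour the states with two colours so that $a$ and $b$ differ, and reject moves between colours. Let $N(x)$ be the expected number of slow moves from $x$ until absorption, with $N(x)=\infty$ if absorption is not almost sure. Put $B:=\frac12(4/3)^{m/2}$. We claim that, for some $s$, every such colouring of $V_s$ has a state with $N(x)>B$.

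Suppose not. The values of $N$ on $V_s$ depend only on the colouring of $V_s$. By K\H{o}nig's lemma, there is then a colouring of $\bigcup_sV_s$ with $N\leq B$ everywhere. A state of type (1) or (2) whose targets all have colour $e$ must itself have colour $e$, since otherwise it is never absorbed. In particular, each colour occurs at each label.

For $e\in\{1,2\}$, let $N_e(j)$ be the supremum of $N$ over the states of colour $e$ and label $j$. Put $d_e(j):=N_e(j+1)-N_e(j)$. The states of types (1) and (2) give
\begin{equation}\label{eq:concave}
B\geq d_e(0)\geq d_e(1)\geq\dots\geq d_e(2m)\geq1 .
\end{equation}

Fix $j\leq2m-2$ and $\eta\in(0,1)$. Consider a pair of type (3) with one target of each colour at each of the labels $j$ and $j+3$, where each target is within $\eta$ of the corresponding supremum. Let $e$ be the colour of $x'$, and let $z,z'$ be the targets of colour $e$ with labels $j,j+3$. If $x$ had the other colour, then
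\[
N(x')=N(z')\geq N_e(j+3)-\eta>N_e(j+2),
\]
which is impossible. So $x$ also has colour $e$, and
\[
N(x)=\tfrac23N(x')+\tfrac13N(z),\qquad N(x')=\tfrac23N(x)+\tfrac13N(z').
\]
Hence $N(x)=\frac35N(z)+\frac25N(z')$. Letting $\eta\to0$, we find that at least one colour $e$ satisfies
\[
d_e(j)\geq\tfrac25\big(d_e(j)+d_e(j+1)+d_e(j+2)\big).
\]
By \eqref{eq:concave}, this gives $d_e(j)\geq\frac43d_e(j+2)$, and therefore
\[
d_1(j)d_2(j)\geq\tfrac43\,d_1(j+2)d_2(j+2).
\]
Using $j=0,2,\dots,2m-2$ yields $B^2\geq(4/3)^m$, a contradiction. This proves the claim, and we take $\X=V_s$.

\emph{Step 2: passing to a reversible chain.} Let $P_0$ be the chain in which a slow state makes its move with probability $1/\Lambda$, every other non-absorbing state makes its move with probability $1/2$, and the chain otherwise holds. Choose the integer $\Lambda\geq2$ so large that every mean absorption time is at most $(2m+2)\Lambda$. By Step 1, the restriction of $P_0$ to any cut separating $a$ from $b$ has a mean absorption time greater than $B\Lambda$.

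Let $s(x)$ be the least index with $x\in V_{s(x)}$. For $x\neq y$, set
\[
P_\varepsilon(x,y):=\begin{cases}P_0(x,y),&s(x)\geq s(y),\\ \varepsilon^{s(y)-s(x)}P_0(y,x),&s(x)<s(y),\end{cases}
\]
and put the remaining mass on the diagonal. For small $\varepsilon$ this is a transition matrix, reversible with respect to $\pi_\varepsilon(x)\propto\varepsilon^{s(x)}$. As $\varepsilon\to0$, we have $P_\varepsilon\to P_0$ and $\pi_\varepsilon\to\frac12(\delta_a+\delta_b)$.

By Markov's inequality, $P_0$ is absorbed by time $10(m+1)\Lambda$ with probability at least $4/5$. Taking $\mu_1=\delta_a$ and $\mu_2=\delta_b$ gives $t_2(P_\varepsilon)\leq10(m+1)\Lambda$ for small $\varepsilon$.

Suppose that, for arbitrarily small $\varepsilon$, some restriction of $P_\varepsilon$ to at most two blocks is within $1/4$ of its Gibbs kernel from every state at a time $l\leq\frac34B\Lambda$. Along a subsequence, the partition and $l$ are fixed. The states $a$ and $b$ cannot share a block, since the distance from $a$ would then tend to $1/2$. In the limit, the restriction of $P_0$ is therefore absorbed by time $l$ with probability at least $3/4$ from every state. Its mean absorption times are then at most $\frac43l\leq B\Lambda$, a contradiction.

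Since $3B/(40(m+1))\to\infty$ as $m\to\infty$, the result follows.
\end{proof}

\subsection{Example: the log-Sobolev constant is not inherited}

Corollary \ref{cor:decay} gives entropy decay inside the blocks. We now show that the blocks need not inherit a log-Sobolev inequality. In the example, single states force the cut to move along a tree until it strands a set of large mass.

We use a standard Orlicz-type norm. For a probability distribution $\mu$, let
\[
\|g\|_*^2:=\sup\{\mu(\xi g^2):\ \xi\geq0,\ \mu(e^\xi)\leq4\}.
\]
This quantity dominates $\mu(g^2)$. By the variational formula for entropy, it also dominates $\Ent_\mu(g^2)$. If $g$ equals a constant $g_B$ on each member $B$ of a family of disjoint sets and vanishes elsewhere, Jensen's inequality gives
\begin{equation}\label{eq:cells}
\|g\|_*^2\leq\sum_B\mu(B)\log\frac4{\mu(B)}\;g_B^2 .
\end{equation}
Rothaus' inequality \cite{Rothaus} states that $\Ent_\mu(f^2)\leq\Ent_\mu((f-\mu(f))^2)+2\Var_\mu(f)$. Since $\|1\|_*^2\leq\log4$, it follows that for every constant $f_0$,
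\begin{equation}\label{eq:rothaus}
\Ent_\mu(f^2)\leq3\|f-\mu(f)\|_*^2\leq15\|f-f_0\|_*^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:limits}(c)]
Fix $m\geq2$ and put $d:=m^3$. Starting from $n_0=1$, choose $n_1,\dots,n_d$ in turn, with $n_i$ a multiple of $n_{i-1}$ so large that $\varepsilon_i:=m^2/\log n_i$ satisfies
\begin{equation}\label{eq:ni}
8/n_i\leq\varepsilon_i\leq d^{-2},\qquad\varepsilon_i\log(8n_{i-1}/\varepsilon_i)\leq d^{-2}.
\end{equation}
Let $\mathcal T$ be the tree of height $d$ with root $b$ in which each vertex of level $i-1$ has $n_i/n_{i-1}$ children. The state space consists of $\mathcal T$, a set $Y$ of $2^m$ states, and one further state $a$.

Assign masses $\nu$ as follows. The states $a$ and $b$ have mass $1$, each state of $Y$ has mass $2^{-m}$, and each vertex of level $i\geq1$ has mass $\varepsilon_i/n_i$. Assign edge weights $\omega$ as follows.
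\begin{itemize}
\item Each vertex of level $i\geq1$ is joined to its parent with weight $m^2/n_i$.
\item Each leaf is joined to each state of $Y$ with weight $m2^{-m}/n_d$.
\item Each state of $Y$ is joined to $a$ with weight $2^{-m}$.
\end{itemize}
Let $P(x,y):=\delta\,\omega(x,y)/\nu(x)$ for $x\neq y$, with $\delta>0$ small enough that the diagonal is non-negative. Then $P$ is reversible with respect to $\pi\propto\nu$. Writing $\cE(f):=\sum_{\{x,y\}}\omega(x,y)(f(x)-f(y))^2$, the quotient in \eqref{eq:alpha} for $Q=P$ is
\[
\frac{\delta\,\cE(f)}{\sum_i\nu(\cO_i)\Ent_{\pi_i}(f^2)} .
\]

\emph{Step 1: the partition $\cO^*=(\mathcal T,\,Y\cup\{a\})$.} Both blocks have mass in $[1,2]$. On either block, the coefficient of $g_B^2$ in \eqref{eq:cells} is therefore at most $\nu(B)\log(8/\nu(B))$.

On $\mathcal T$, let $x^-$ denote the parent of $x$. Write $f-f(b)=g_1+g_2$, where
\[
g_1(x):=f(x)-f(x^-),\qquad g_2(x):=f(x^-)-f(b),
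\]
and both functions vanish at $b$. Applying \eqref{eq:cells} with singletons and using \eqref{eq:ni} gives $\|g_1\|_*^2\leq2\cE(f)$. By the Cauchy--Schwarz inequality, the average of $(f-f(b))^2$ over any level is at most $d\,\cE(f)/m^2$. The function $g_2$ is constant on each set of siblings, so
\[
\|g_2\|_*^2\leq\sum_{i=1}^d\varepsilon_i\log(8n_{i-1}/\varepsilon_i)\,\frac{d\,\cE(f)}{m^2}\leq\cE(f).
\]

On $Y\cup\{a\}$, let $\bar f$ be the average of $f$ over the leaves, and write
\[
f-f(a)=(f-\bar f)\1_Y+(\bar f-f(a))\1_Y .
\]
The averages over $Y$ of $(f-\bar f)^2$ and $(f-f(a))^2$ are at most $\cE(f)/m$ and $\cE(f)$ respectively. By \eqref{eq:cells}, the two terms have squared norms at most $\log(2^{m+3})\cE(f)/m$ and $3\log(8)\,\cE(f)$.

By \eqref{eq:rothaus}, we conclude that $\alpha(P,\cO^*)\geq c_0\delta$ for a universal constant $c_0>0$.

\emph{Step 2: an arbitrary partition.} Let $\cO$ have at most two blocks, and let $R$ be a thinning that respects it. We show that $\alpha(R,\cO)\leq\delta/(m\log2)$. Let $S$ be the block of $b$. There are three cases.

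Suppose that $S$ contains $a$ or all of $Y$. Let $f=i/d$ on level $i$ and $f=1$ on $Y\cup\{a\}$, so that $\cE(f)=1/m$. The block $S$ contains a set of mass $1$ on which $f=0$ and a set of mass $1$ on which $f=1$. The quantity $\nu(B)\Ent_{\pi(\cdot\mid B)}(f^2)$ is non-decreasing in $B$, so for $B=S$ it is at least $\log2$. This gives the bound.

Suppose that $a\notin S$ and $\mathcal T\not\subseteq S$. Choose $x\in\mathcal T\setminus S$ whose parent lies in $S$, and let $i$ be its level. Let $A$ consist of $x$ and those of its descendants that lie outside $S$. Then $\varepsilon_i/n_i\leq\nu(A)\leq1/n_i$, while the block of $A$ has mass at least $1$. So the entropy term of $\1_A$ is at least $(\varepsilon_i/n_i)\log n_i=m^2/n_i$. Within its block, $A$ can be left only through edges to $Y$, and these have total weight at most $m/n_i$. Hence $\alpha(R,\cO)\leq\delta/m$.

Finally, suppose that $a\notin S$, $\mathcal T\subseteq S$, and some $y\in Y$ lies outside $S$. Within its block, $y$ has a single edge, of weight $2^{-m}$. The entropy term of $\1_{\{y\}}$ is at least $2^{-m}m\log2$, which again gives the bound.

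Taking $m$ large completes the proof.
\end{proof}

\end{document}
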